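# The Price of Self-Concordance in Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, within a factor $2\sqrt2$, the long-horizon regret of the bandit algorithm of Abernethy, Hazan and Rakhlin, on every convex body in $\mathbb R^n$ and for every self-concordant barrier. With the best constant learning rate $\eta\le 1/(4n)$, the regret against an oblivious adversary has order $n\sqrt{T\Delta_T}$ as $T\to\infty$. Here $\Delta_T$ is the range of the barrier on the body shrunk by the factor $1-T^{-1/2}$. We then construct a body, round up to a factor $1+\varepsilon$, on which *every* self-concordant barrier gives regret $\Omega(\varepsilon^2n^{3/2}\sqrt{T\log T})$ in this regime. On the same body, the same algorithm achieves $O(n\sqrt{T\log T})$ once its regularizer is no longer required to be self-concordant.

## 1 Introduction

A high estimate need not lead to a high bill. A builder may quote for every mishap that could occur, although no single house will suffer all of them. Only the finished job reveals whether the quote was cautious, the house was difficult, or the builder brought the wrong tools. The same three explanations are available whenever a learning algorithm comes with a regret bound larger than we had hoped.

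For bandit linear optimization in $\mathbb R^n$, Dani, Hayes and Kakade [7] showed that regret of order $\sqrt T$ is achievable up to logarithms, and that $\Omega(n\sqrt T)$ is unavoidable on some sets. Abernethy, Hazan and Rakhlin [1] gave the first efficient algorithm with this dependence on $T$. Their method, now called SCRiBLe, regularizes with a $\vartheta$-self-concordant barrier and explores along the axes of its Dikin ellipsoid. Its regret is $O(n\sqrt{\vartheta T\log T})$. The dependence on the dimension is therefore $n$ for the Euclidean ball and $n^{3/2}$ for a general body, where one can take $\vartheta\le n$ [9]. The barrier and the learning rate are left to the user, and one may ask how much a better choice, or a better analysis, could gain.

We answer this question for long horizons and constant learning rates $\eta\le1/(4n)$, a range containing all the tunings of [1]. Our first result identifies the regret of each barrier up to an absolute constant. To our knowledge, it is the first lower bound that matches the analysis of this algorithm on every body and for every barrier. Our second result shows that self-concordance itself can be the wrong tool. On certain nearly Euclidean bodies, insisting on it costs a factor of order $\sqrt n$, even though the sampling rule and the estimator stay the same. Both lower bounds concern this algorithm, not the minimax regret.

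## 2 Notation and Motivation

Let $K\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. We write $|\cdot|$ for the Euclidean norm. A loss vector $f$ is *admissible* if $|f\cdot x|\le1$ on $K$. In round $t$ the player picks $y_t\in K$ and sees only $f_t\cdot y_t$. For the algorithm of [1] with regularizer $R$ and learning rate $\eta$, put
$$\mathrm{Reg}_T(R,\eta)=\sup_{f_1,\dots,f_T}\Big[\mathbb E\sum_{t=1}^Tf_t\cdot y_t-\min_{x\in K}\sum_{t=1}^Tf_t\cdot x\Big].$$
The supremum is over admissible sequences fixed before play. With $x_1=\arg\min R$, define
$$K_\delta=x_1+(1-\delta)(K-x_1),\qquad \Delta(\delta)=\max_{K_\delta}R-R(x_1),\qquad \Delta_T=\Delta(T^{-1/2}).$$

For $0<\varepsilon\le1$, we call $K$ *$\varepsilon$-round* if it is the unit ball of a norm for which $Q(x)=\frac12\|x\|_K^2$ has a Lipschitz gradient and
$$(1+\varepsilon)^{-1}I\preceq\nabla^2Q\preceq(1+\varepsilon)I\quad\text{almost everywhere.}$$

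### 2.1 Known Improvements and Known Obstacles

Better bounds have been obtained by changing the exploration. **Bubeck, Cesa-Bianchi and Kakade [3]** reach $O(n\sqrt{T\log T})$ in general and $O(\sqrt{nT\log T})$ on the ball. Kerdreux et al. [8] extend the latter rate to strongly convex sets. Both papers use a logarithm of the gauge as a regularizer, as we do in Section 6.3. **Bubeck and Eldan [5]** and **Lévy et al. [10]** keep a self-concordant barrier and sample more widely. They attribute the extra $\sqrt n$ in the bound of [1] to Dikin sampling.

On the negative side, **Bubeck, Cohen, Lee and Li [4]** show that symmetric barriers for the $\ell_p$ ball, with $p\neq2$ fixed, have nearly linear parameter. A bound on $\vartheta$, however, is not a bound on regret. Adding a large quadratic to a barrier inflates $\vartheta$ but changes $\Delta_T$ by only $O(1)$. We will need an obstacle that recurs at every scale along a single ray.

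### 2.2 The Trouble with Forgetting

The analysis in [1] pays about $\Delta_T/\eta$ for moving slowly and $\eta n^2T$ for the variance of the estimates. Along the way it discards the expected divergence between the comparator and the last iterate. This term cannot simply be neglected in a lower bound. Near the boundary the noise in the estimates is multiplicative, so the divergence may be dominated by rare events while a typical trajectory forgets its past. An oblivious adversary cannot observe the trajectory and correct it. We will instead identify the distribution that the forgetting produces.

## 3 Main Results

We first recall the algorithm.

> **Algorithm 1** (from [1]). Input: $R$ and $\eta$. Set $p_1=0$. For $t=1,\dots,T$:
>
> 1. Let $x_t$ minimize $R(x)-p_t\cdot x$.
> 2. Take an orthonormal eigenbasis $e_1,\dots,e_n$ of $\nabla^2R(x_t)$, with eigenvalues $\lambda_1,\dots,\lambda_n$.
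> 3. Draw $i\in\{1,\dots,n\}$ and $\sigma\in\{\pm1\}$ uniformly, and play $y_t=x_t+\sigma\lambda_i^{-1/2}e_i$.
> 4. Set $p_{t+1}=p_t+d_t$, where $d_t=-\eta n(f_t\cdot y_t)\sigma\lambda_i^{1/2}e_i$.

Any measurable rule may be used to choose the eigenbasis.

**Theorem 3.1.** *Fix $K$ and $\vartheta$. As $T\to\infty$, uniformly over all $\vartheta$-self-concordant barriers $R$ on $K$,*
$$\Big(\frac12-o(1)\Big)n\sqrt{T\Delta_T}\ \le\inf_{0<\eta\le1/(4n)}\mathrm{Reg}_T(R,\eta)\ \le\ \big(\sqrt2+o(1)\big)n\sqrt{T\Delta_T}.$$

The upper bound is the argument of [1] with its constants tracked. Our contribution is the lower bound.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every $n\ge2$ and $0<\varepsilon\le1$, some $\varepsilon$-round body $K\subset\mathbb R^n$ has both of the following properties.*

*(a) For every $\vartheta$ there is $T_0=T_0(K,\vartheta)$ such that, for all $T\ge T_0$, all $\vartheta$-self-concordant barriers $R$ on $K$ and all $0<\eta\le1/(4n)$,*
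$$\mathrm{Reg}_T(R,\eta)\ge c\,\varepsilon^2n^{3/2}\sqrt{T\log T}.$$

*(b) Let $R_0(x)=-8\log(1-\|x\|_K^2)$ and $\eta=n^{-1}\sqrt{\log T/T}$. Whenever $T\ge\max(2,144\log T)$,*
$$\mathrm{Reg}_T(R_0,\eta)\le8n\sqrt{T\log T}.$$
*At points where $\nabla^2Q$ does not exist, $I$ takes its place in the formula for $\nabla^2R_0$.*

The threshold $T_0$ comes from a compactness argument and is not explicit. For the learning rate prescribed in [1] and $\vartheta=O(n)$, a polynomial horizon suffices to see the exponent $3/2$.

**Proposition 3.3.** *There are absolute constants $c,C>0$ with the following property. On the body of Theorem 3.2, let $R$ be a $\vartheta$-self-concordant barrier, $\eta=\frac1{4n}\sqrt{\vartheta\log T/T}$ and $T\ge(2n\vartheta)^C$. Then $\mathrm{Reg}_T(R,\eta)\ge c\,\varepsilon^4n^2\sqrt{T\log T/\vartheta}$.*

Section 4 collects the tools and proves the upper bound of Theorem 3.1. Section 5 describes the main ideas. Section 6 derives Theorem 3.2, and Section 7 proves the lower bound of Theorem 3.1. Two routine proofs, including that of Proposition 3.3, are in the Appendix.

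## 4 Barriers and Bregman Divergences

### 4.1 Definitions and Properties

A convex $C^3$ function is *self-concordant* if $|D^3R[k,k,k]|\le2(D^2R[k,k])^{3/2}$. Write $H(x)=\nabla^2R(x)$ and $\|k\|_x^2=k^{\mathsf T}H(x)k$, with dual norm $\|\cdot\|_x^*$. A *$\vartheta$-self-concordant barrier* is a self-concordant function on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies $\|\nabla R(x)\|_x^*\le\sqrt\vartheta$. Necessarily $H\succ0$ and $\vartheta\ge1$.

Let $D_R(y,x)=R(y)-R(x)-\nabla R(x)\cdot(y-x)$. Put $\omega(s)=s-\log(1+s)$ and $\omega_*(s)=-s-\log(1-s)$. We use the following facts from [13, Chapter 2] and [12, Chapter 4], where $s=\|y-x\|_x$.

- **(F1)** If $s\le1$, then $y\in K$. If $s<1$, then $(1-s)^2H(x)\preceq H(y)\preceq(1-s)^{-2}H(x)$.
- **(F2)** $D_R(y,x)\ge\omega(s)$. If $s<1$, then $D_R(y,x)\le\omega_*(s)$.
- **(F3)** The conjugate $G=R^*$ is self-concordant on $\mathbb R^n$ and obeys the same Hessian and divergence inequalities. Also $\nabla G=(\nabla R)^{-1}$, $\nabla^2G(\nabla R(x))=H(x)^{-1}$, and $D_R(y,x)=D_G(\nabla R(x),\nabla R(y))$.
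- **(F4)** For $y\in K$ and $0\le\tau<1$, we have $\nabla R(x)\cdot(y-x)\le\vartheta$ and $R(x+\tau(y-x))\le R(x)-\vartheta\log(1-\tau)$.
- **(F5)** If $y\in K$ and $\nabla R(x)\cdot(y-x)\ge0$, then $s\le3\vartheta$.

**Lemma 4.1.** *Let $x,w\in\operatorname{int}K$ and $\Phi=D_R(w,x)$.*

*(a) $\|w-x\|_x\le2\Phi+1$. Moreover $\|\cdot\|_x\le12(1+\Phi)\|\cdot\|_w$, and hence $\|\cdot\|_w^*\le12(1+\Phi)\|\cdot\|_x^*$.*

*(b) If $\|\nabla R(w)-\nabla R(x)\|_x^*\le\frac14$, then $\|w-x\|_x\le\frac12$.*

*(c) If $r$ is affine and nonnegative on $K$, then $\|\nabla r\|_x^*\le r(x)$.*

*(d) If $K$ contains a ball of radius $r_0$, it contains the ball of radius $r_0/(3\vartheta)$ about $x_1$, and $|\nabla R|\le3\vartheta^2/(r_0\delta)$ on $K_\delta$.*

*(e) For $0<\delta'\le\delta\le1$, we have $\log\frac1\delta-1\le\Delta(\delta)\le\vartheta\log\frac1\delta$ and $\Delta(\delta')\le\Delta(\delta)+\vartheta\log\frac\delta{\delta'}$.*

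### 4.2 The Basic Identity

Let $\mathbb E_t$ denote expectation given the rounds before $t$. For a fixed loss sequence, Algorithm 1 satisfies
$$p_t=\nabla R(x_t),\qquad\mathbb E_ty_t=x_t,\qquad\mathbb E_td_t=-\eta f_t,\qquad\|d_t\|_{x_t}^*\le\eta n.$$
Fix $w\in\operatorname{int}K$ and let $\Phi_t=D_R(w,x_t)=G(p_t)-p_t\cdot w+R(w)$. Then
$$\Phi_{t+1}-\Phi_t=d_t\cdot(x_t-w)+D_t,\qquad D_t:=D_G(p_{t+1},p_t).\tag{1}$$
Sum (1) for $w\in K_\delta$ and take expectations. Replacing $K$ by $K_\delta$ costs at most $2\delta$ per round, so
$$\mathrm{Reg}_T(R,\eta)\le\frac{\Delta(\delta)+T\bar D}\eta+2\delta T\quad\text{whenever }D_t\le\bar D\text{ always.}\tag{2}$$
This step does not use self-concordance.

From now on $\eta\le1/(4n)$. For a self-concordant barrier, (F3) gives $0\le D_t\le\omega_*(\eta n)\le\eta^2n^2$. Take $\delta=T^{-1/2}$ and $\eta=n^{-1}\sqrt{2\Delta_T/T}$ in (2). Since $\omega_*(s)\sim s^2/2$ as $s\to0$, Lemma 4.1(e) yields the upper bound of Theorem 3.1.

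### 4.3 Examples

For the ball with $R=-\log(1-|x|^2)$, we have $\Delta_T=\frac12\log T+O(1)$. The regret has order $n\sqrt{T\log T}$.

Now take the logarithmic barrier of a polytope with $m$ constraints, and let $k$ be the largest number that are tight at one point. By compactness, at most $k$ slacks at any point lie below some fixed positive threshold. All slacks are $\Omega(\delta)$ on $K_\delta$, and at some point of $K_\delta$ there are $k$ slacks of order $\delta$. Hence $\Delta(\delta)=k\log(1/\delta)+O(1)$. The long-horizon regret has order $n\sqrt{kT\log T}$, whereas the bound of [1] has $m$ in place of $k$.

## 5 Sketch of Proof

If $\eta$ is small, the adversary repeats a single loss vector that leads the player to a point where $R$ is large. It does so over a stretch of time too short for noise to accumulate. Identity (1) then charges the player about $\Delta_T/\eta$.

If $\eta$ is large, the adversary plays $\mp v$ according to a coin with bias $\beta\eta n/2$. Near a point where $v\cdot x=1$, the dual iterate approximately follows, after a change of time scale,
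$$dp=\beta v\,d\tau+\sqrt{2H(x)}\,dW.$$
This is the mirror Langevin diffusion of [16, 6]. Its stationary density in $x$ is proportional to $e^{\beta v\cdot x}$, *whatever the barrier*. The cost of variance is thus determined by volumes of caps of $K$, and is at least about $\eta n^2/4$ per round. Riou and Honda [14] also read regret off the stationary law of a limiting process, for Tsallis-INF with two stochastic arms.

For Theorem 3.2 we must force $\Delta_T$ to be large. The quantity $\Delta(\delta)$ is at least, up to a constant term, the integral of the duality gap over logarithmic scales. On a round body, the gap dominates the squared distance between $\nabla G$ and the gradient of the support function. We give the latter a small bend in each coordinate at every scale of a Cantor set. A self-concordant $G$ cannot follow these bends, so it pays in every coordinate at every scale. The one-scale phenomenon is akin to the classical obstructions to smooth approximation in Hilbert space [15, 11].

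## 6 Application to Nearly Round Bodies

In this section $c$ and $C$ are absolute constants.

### 6.1 The Body

On the set of numbers $\sum_{k\ge1}a_k4^{-k}$ with digits $a_k\in\{0,1,2\}$, define
$$b\Big(\sum_ka_k4^{-k}\Big)=\frac14\sum_k\mathbf 1\{a_k=1\}4^{-k}.$$
Two such numbers whose digits first differ at position $k$ are at least $4^{-k}/3$ apart. Their values differ by at most $4^{-k}/3$. So $b$ extends to a 1-Lipschitz function on $\mathbb R$ with $b(0)=0$.

Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $v\in\mathbb R^{n-1}$ and $p=(p_0,p')\in\mathbb R\times\mathbb R^{n-1}$, set
$$B(v)=\chi(|v|)\sum_{i=1}^{n-1}\int_0^{v_i}b,\qquad W(p)=|p_0|\,B(p'/p_0),\qquad h(p)=|p|+\kappa W(p),$$
with $W=0$ when $p_0=0$.

On $|v|\le2$, the sum in $B$ and its gradient are bounded by $2$, and the gradient is 1-Lipschitz. Therefore $|W|\le C|p|$, $|\nabla W|\le C$ and, almost everywhere, $\|\nabla^2W\|\le C/|p|$. It follows that $h^2/2$ has a Lipschitz gradient and a Hessian within $C\kappa$ of $I$.

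Choose $\kappa=c\varepsilon\le1$ so that $h>0$ away from the origin and this Hessian lies between $(1+\varepsilon)^{-1}I$ and $(1+\varepsilon)I$. Then $h$ is a norm. Let $K$ be the body with support function $h$. Since $Q$ is the conjugate of $h^2/2$, the body is $\varepsilon$-round. For $\mu>0$, $|v|<1$ and $1\le i\le n-1$,
$$\partial_ih\big(\mu(1,v)\big)=\frac{v_i}{\sqrt{1+|v|^2}}+\kappa b(v_i).\tag{3}$$

### 6.2 Every Barrier Has a Large Range

**Lemma 6.1.** *Every self-concordant barrier on $K$ satisfies $\Delta(\delta)\ge c\,\varepsilon^4n\log\frac1{n^2\delta}-4$ for $0<\delta\le n^{-2}$.*

*Proof.* Define the gap $g(p)=h(p)-p\cdot\nabla G(p)\ge0$. For $p\neq0$, the boundary point $y=\nabla h(p)$ has $\nabla Q(y)=p/h(p)$. For $x\in K$, strong convexity gives
$$0\ge Q(x)-Q(y)\ge \frac{p\cdot(x-y)}{h(p)}+\frac14|x-y|^2.$$
Since $h(p)\ge|p|/\sqrt2$, we obtain
$$g(p)\ge\tfrac16|p|\,|\nabla G(p)-\nabla h(p)|^2.\tag{4}$$

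Draw $v\in\mathbb R^{n-1}$ at random as follows. In each coordinate, the digits with $4^k<4n$ are zero. All other digits are independent and uniform on $\{0,1,2\}$. Then $|v|<1$. Put $V=(1,v)$. We claim that
$$\mathbb E\,g(\mu V)\ge c\kappa^4n\qquad\text{for every }\mu\ge n^2.\tag{5}$$

Choose $s=4^{-k}$ with $\kappa/512\le s\sqrt\mu<\kappa/128$. Then $s\le\kappa/(128n)$, so the $k$th digits are random. Fix $i$, and condition on all digits except the $k$th digit of $v_i$. The vector $\mu V$ is now uniform on three points
$$p^j=p^0+j\mu s\,\mathbf e_i,\qquad j=0,1,2,$$
where $\mathbf e_i$ is the $i$th coordinate vector.

The first term in (3) has first derivative at most $1$ in $v_i$, and second derivative at most $3$ in absolute value. The second difference of $b$ over the three points is $-s/2$. Consequently,
$$\partial_ih(p^2)-\partial_ih(p^0)\le4s,\qquad|\partial_ih(p^0)-2\partial_ih(p^1)+\partial_ih(p^2)|\ge\frac{\kappa s}2-3s^2\ge\frac{\kappa s}4.$$

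Suppose that $|\partial_iG-\partial_ih|\le\kappa s/32$ at all three points. Then $F(t)=G(p^0+t\mu s\,\mathbf e_i)$ satisfies
$$J:=\int_0^2F''\le5\mu s^2,\qquad|F'(0)-2F'(1)+F'(2)|\ge\frac{\kappa\mu s^2}8.$$
Self-concordance says that $|(\sqrt{F''})'|\le F''$, so $\sqrt{F''}$ varies by at most $J$ on $[0,2]$. Hence
$$\frac{\kappa\mu s^2}8\le\int_0^1|F''(t+1)-F''(t)|\,dt\le J\int_0^2\sqrt{F''}\le\sqrt2\,J^{3/2}\le16(\mu s^2)^{3/2}.$$
This contradicts $s\sqrt\mu<\kappa/128$.

Thus $\mathbb E|\partial_iG(\mu V)-\partial_ih(\mu V)|^2\ge\frac13(\kappa s/32)^2$ for each $i$. Summing over $i$ in (4), and using $\mu s^2\ge(\kappa/512)^2$, proves (5).

Finally, the function $\mu\mapsto\mu h(V)-G(\mu V)$ equals $R(x_1)$ at zero and has derivative $g(\mu V)/\mu$. The point $w=x_1+(1-\delta)(\nabla h(V)-x_1)$ lies in $K_\delta$. It satisfies $V\cdot w\ge h(V)-4\delta$, because $K$ is symmetric and $h(V)\le2$. By Fenchel's inequality,
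$$R(w)\ge\frac{V\cdot w}\delta-G(V/\delta)\ge R(x_1)+\int_0^{1/\delta}g(\mu V)\frac{d\mu}\mu-4.$$
Take expectations and apply (5) on $[n^2,1/\delta]$. ∎

Lemma 6.1 and Theorem 3.1 give Theorem 3.2(a).

### 6.3 Doing Without Self-Concordance

We prove Theorem 3.2(b) for any $\varepsilon$-round body. Fix an interior point $x$ and let $s=\frac12-Q(x)$. The algorithm uses the matrix
$$H=8\Big(\frac{\nabla^2Q}s+\frac{\nabla Q\,\nabla Q^{\mathsf T}}{s^2}\Big).$$
For a vector $k$, put $\alpha=\nabla Q(x)\cdot k/s$ and $\nu=|k|^2/s$. Then
$$4(\alpha^2+\nu)\le\|k\|_x^2\le16(\alpha^2+\nu),$$
and $\frac12-Q(x+k)=s(1-\alpha-E)$ for some $E\in[\nu/4,\nu]$.

If $\|k\|_x\le1$, then $|\alpha|\le\frac12$ and $\nu\le\frac14$. So $x+k\in\operatorname{int}K$, and every play is feasible. For such $k$,
$$\tfrac18D_{R_0}(x+k,x)=-\log(1-\alpha-E)-\alpha\ge-\log(1-\alpha)-\alpha+\frac E{1-\alpha}\ge\frac{\alpha^2}3+\frac\nu6.$$
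Hence $D_{R_0}(x+k,x)\ge\|k\|_x^2/12$ when $\|k\|_x\le1$. By convexity, $D_{R_0}(x+k,x)\ge\|k\|_x/12$ when $\|k\|_x\ge1$. Our assumption on $T$ gives $\eta n\le1/12$, so
$$D_t=\sup_k\big[d_t\cdot k-D_{R_0}(x_t+k,x_t)\big]\le3\eta^2n^2.$$
Here $x_1=0$ and $\Delta_T\le4\log T$. By (2), the regret is at most $7n\sqrt{T\log T}+2\sqrt T\le8n\sqrt{T\log T}$. ∎

## 7 Proof of the Lower Bound

In this section $R$ is a $\vartheta$-self-concordant barrier on an arbitrary body $K$. The constants $c,C>0$ depend only on $K$ and $\vartheta$.

### 7.1 The Cost of Moving Slowly

**Lemma 7.1.** *Let $w\in\operatorname{int}K$ and $P=R(w)-R(x_1)$. Let $S\le T$ be a positive integer such that $v=\nabla R(w)/(\eta S)$ is admissible and*
$$\alpha:=2320\,\eta^2n^2S(P+\vartheta+3)^2\le1.$$
*Then $\mathrm{Reg}_T(R,\eta)\ge(1-\alpha)(P-2)/\eta$.*

*Proof.* Regret is nonnegative, so assume $P\ge2$. Play $f_t=-v$ for $t\le S$ and $f_t=0$ afterwards. With $r(x)=\max_{y\in K}v\cdot(y-x)\ge0$, the regret is $\mathbb E\sum_{t\le S}r(x_t)$. By (F4), $\eta S\,r(w)\le\vartheta$.

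The vectors $\xi_t=d_t-\eta v$ are martingale differences with $\|\xi_t\|_{x_t}^*\le2\eta n$. For $t\le S$, identity (1) reads
$$\Phi_{t+1}=P+\sum_{j\le t}\big[\eta r(w)-\eta r(x_j)+D_j+\xi_j\cdot(x_j-w)\big].\tag{6}$$

Let $B=P+\vartheta+3$, and let $\tau$ be the first time that $\Phi_t>B-1$. Consider the stopped martingales
$$M_t=\sum_{j\le t,\ j<\tau}\xi_j\cdot(x_j-w),\qquad N_t=\sum_{j\le t,\ j<\tau}\xi_j.$$
By Lemma 4.1(a), the increments of $M$ are at most $4\eta nB$ in absolute value. Those of $N$ are at most $24\eta nB$ in the Hilbert norm $\|\cdot\|_w^*$. By the inequalities of Doob and Chebyshev, with probability at least $1-\alpha$,
$$\max_{t\le S}|M_t|\le1\qquad\text{and}\qquad\|N_S\|_w^*\le\tfrac12.$$

Work on this event. Since $\sum_{j\le S}D_j\le1$, induction in (6) shows that $\tau>S+1$. Thus $N_S=p_{S+1}-\nabla R(w)$, and (F3) gives $\Phi_{S+1}\le\omega_*(\frac12)\le1$. Now (6) yields $\eta\sum_{t\le S}r(x_t)\ge P-2$. Off the event, this sum is still nonnegative. ∎

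**Lemma 7.2.** *$\mathrm{Reg}_T(R,\eta)\ge c\min\{T,\lfloor1/(8\eta n)\rfloor\}$.*

*Proof.* Call the minimum $S$. Play a fixed nonzero admissible $f$ for $S$ rounds and zero afterwards. Let $r(x)=\max_{y\in K}f\cdot(x-y)$.

While $\|p_t\|_{x_1}^*\le\frac14$, (F3) gives $\|d_t\|_{x_1}^*\le\frac43\eta n$. By induction, $\|p_t\|_{x_1}^*\le\frac14$ for all $t\le S$. Lemma 4.1(b)–(d) then gives $r(x_t)\ge r(x_1)/2\ge c$. ∎

### 7.2 Noise Keeps the Iterates off the Boundary

Let $u$ be a point of $K$ farthest from the origin. Put $v=u/|u|^2$ and $r(x)=1-v\cdot x$. Then $v$ is admissible, $0\le r\le2$ on $K$, and $r(u)=0$.

Given $1\le\beta\le1/(\eta n)$, let $f_t=-\zeta_tv$, where the $\zeta_t$ are independent signs with mean $\beta\eta n/2$. Expectations now include these signs. Write $\langle\varphi\rangle=\frac1T\sum_t\mathbb E\varphi(x_t)$. Comparing with $u$ and averaging over the loss sequence gives
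$$\mathrm{Reg}_T(R,\eta)\ge\frac{\eta nT}2\,\langle\beta r\rangle.\tag{7}$$

Set $\gamma=\eta^2n/2$. The first two moments of a step are
$$\mathbb E_td_t=\gamma\beta v,\qquad\mathbb E_td_td_t^{\mathsf T}=2\gamma A_t,\qquad(1-r(x_t))^2H(x_t)\preceq A_t\preceq H(x_t).\tag{8}$$
Indeed, $A_t=\sum_ic_i\lambda_ie_ie_i^{\mathsf T}$, where $c_i$ is the average of $(v\cdot y)^2$ over the two points $y=x_t\pm\lambda_i^{-1/2}e_i$. This average lies between $(v\cdot x_t)^2$ and $1$.

Let $w=\nabla G(\beta v)$ and $\Phi(x)=D_R(w,x)$. We have
$$c\le\beta r(w)\le\vartheta.\tag{9}$$
The upper bound is (F4) with $y=u$. For the lower bound, suppose $\beta r(w)\le\frac14$. Lemma 4.1(c) gives $\|\nabla R(w)\|_w^*\le\frac14$, so $\|x_1-w\|_w\le\frac12$ by part (b). Hence $r(w)\ge\frac23r(x_1)\ge c$.

**Lemma 7.3.** *For every $N\ge1$,*
$$\big\langle\mathbf 1\{\Phi\ge N,\ \beta r\le N/2,\ r\le1/2\}\big\rangle\le C\Big(\frac1N+\frac\beta{\gamma T}\Big).$$

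*Proof.* Let $Z=d_t\cdot(x_t-w)$ and $X=(Z+D_t)/(N+\Phi_t)$. Lemma 4.1(a) and $\eta n\le\frac14$ give $|X|\le\frac12$, so $\log(1+X)\le X-X^2/4$. By (8) and (9),
$$\mathbb E_tZ\le\gamma\vartheta,\qquad\mathbb E_tZ^2\ge2\gamma(1-r(x_t))^2\|x_t-w\|_{x_t}^2.$$
Also $D_t\le2n\gamma\le1$ and $(Z+D_t)^2\ge Z^2/2-D_t^2$. Using (1), we get
$$\mathbb E_t\log\frac{N+\Phi_{t+1}}{N+\Phi_t}\le\frac{C\gamma}N-\frac\gamma4\cdot\frac{(1-r(x_t))^2\|x_t-w\|_{x_t}^2}{(N+\Phi_t)^2}.\tag{10}$$

Convexity gives $R(w)-R(x)\le\beta v\cdot(w-x)\le\beta r(x)$. Therefore
$$\Phi(x)\le\beta r(x)+\sqrt\vartheta\,\|x-w\|_x\qquad\text{and}\qquad\Phi_1\le2\beta.$$
On the event in the statement, $\|x-w\|_x\ge(N+\Phi)/(4\sqrt\vartheta)$, so the subtracted term in (10) is at least $\gamma/(256\vartheta)$. Sum (10) over $t$ and take expectations. The left side is at least $-\log(1+\Phi_1/N)\ge-2\beta$, which proves the lemma. ∎

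**Corollary 7.4.** *If $\gamma T\ge C$, then $\mathrm{Reg}_T(R,\eta)\ge c\eta T$.*

*Proof.* Take $\beta=1$ and a large constant $N$. By Lemma 7.3, the set $\{\Phi<N\}\cup\{r>\frac12\}$ has average probability at least $\frac12$. If $\Phi(x)<N$, Lemma 4.1(a),(c) gives $r(w)\le(2N+2)r(x)$. By (9), $r\ge c$ on this set. Apply (7). ∎

### 7.3 The Gibbs Limit

We use a regularity theorem of Bogachev, Krylov and Röckner [2, Section 2], in the following special case. Let $A$ be a locally Lipschitz, positive definite matrix field on an open set $U\subset\mathbb R^n$, and let $q\in\mathbb R^n$. Suppose that a finite measure $m$ on $U$ satisfies
$$\int\big[\operatorname{tr}(A\nabla^2\varphi)+q\cdot\nabla\varphi\big]\,dm=0\qquad\text{for all }\varphi\in C_c^\infty(U).$$
Then $m$ has a continuous density in $W^{1,2}_{\rm loc}(U)$.

**Lemma 7.5.** *Consider any sequence of horizons $T\to\infty$, with $\vartheta$-self-concordant barriers $R$ and learning rates $\eta$ that may depend on $T$. If $\eta\to0$ and $\eta^2T\to\infty$, then*
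$$\mathrm{Reg}_T(R,\eta)\ge(1-o(1))\,\frac{n(n+1)}4\,\eta T.$$

*Proof.* **Step 1: the choice of $\beta$.** Let $\mathcal Z(\beta)=\int_Ke^{-\beta r}dx$, and let $\pi_\beta$ have density $e^{-\beta r}/\mathcal Z(\beta)$ on $K$. For $\beta\ge1$,
$$c\beta^{-n}\le\mathcal Z(\beta)\le C\beta^{-(n+1)/2}.$$
The lower bound comes from the subset $u+(K-u)/\beta$. The upper bound comes from the centered ball of radius $|u|$, which contains $K$.

Put $\bar\beta=\min\{1/(\eta n),\sqrt{\gamma T}\}$, which tends to infinity. Since $-d\log\mathcal Z/d\log\beta=\int\beta r\,d\pi_\beta$, the mean value theorem gives $\beta\in[\log\bar\beta,\bar\beta]$ with
$$\int\beta r\,d\pi_\beta\ge\frac{n+1}2-o(1).\tag{11}$$
Use this $\beta$ in Section 7.2. Note that $\beta\to\infty$ and $\beta/(\gamma T)\to0$.

By (7), it suffices to rule out a subsequence along which $\langle\beta r\rangle$ converges to a limit below $(n+1)/2$. Suppose there is one. We pass to further subsequences freely.

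**Step 2: a limiting body and barrier.** Use the coordinates $z=H(w)^{1/2}(x-w)$, and multiply dual vectors by $H(w)^{-1/2}$. Denote the images of $K$, $R-R(w)$, $\beta r$ and $\beta v$ by $K^T$, $R^T$, $\ell_T$ and $q_T$. Then $\nabla^2R^T(0)=I$, the set $K^T$ contains the unit ball, and
$$\nabla R^T(0)=q_T=-\nabla\ell_T,\qquad|q_T|\le\sqrt\vartheta,\qquad0\le\ell_T(0)\le\vartheta.$$
The relations (8) keep their form, with $q_T$ in place of $\beta v$.

By (F5), every $y\in K$ with $r(y)\le r(w)$ satisfies $\|y-w\|_w\le3\vartheta$. This includes $u$. Any other $y\in K$ can be contracted towards $u$ by the factor $r(w)/r(y)$ to reach this set. Together with (9), this gives
$$|z|\le C(1+\ell_T(z))\qquad\text{on }K^T.\tag{12}$$

The gauges of the sets $K^T$ are 1-Lipschitz. We may therefore assume that they converge locally uniformly to the gauge of a closed convex set, whose interior we call $\Omega$. We may also assume $q_T\to q$ and $\ell_T\to\ell$.

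Fix a compact subset of $\Omega$. For large $T$ it lies inside $K^T$ with a fixed margin, and the following bounds hold on it uniformly.

- The gradient of $R^T$ is bounded, by (F4). Hence $\Phi\le\ell_T+z\cdot\nabla R^T$ is bounded.
- The Hessian is bounded above, by Lemma 4.1(a).
- The Hessian is bounded below. Indeed, the Dikin ellipsoid at $z$ lies in $K^T\cap\{\ell_T\le2\ell_T(z)\}$, which is bounded by (12).
- The third derivatives are bounded, by self-concordance.

By Arzelà–Ascoli, we may assume $R^T\to R^\infty$ in $C^2_{\rm loc}(\Omega)$. The Hessian $H_\infty$ of $R^\infty$ is positive definite and locally Lipschitz. Thus $\nabla R^\infty$ is a diffeomorphism from $\Omega$ onto an open set $U$.

**Step 3: a limiting occupation measure.** Let $m_T$ be the average of the laws of $z_1,\dots,z_T$. Lemma 7.3 and Markov's inequality give
$$m_T\{\Phi\le N,\ \ell_T\le N\}\ge1-C/N-o(1).$$
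The set on the left is bounded, by (12). By Lemma 4.1(a) and (F1), each of its points is the center of a ball of radius $1/(12(1+N))$ in $K^T$. For large $T$ it therefore lies in a fixed compact subset of $\Omega$. So we may assume that $m_T$ converges weakly to a probability measure $m$ with $m(\Omega)=1$.

Fix $\varphi\in C_c^\infty(U)$. By local uniform convergence and strict convexity, $(\nabla R^T)^{-1}(\operatorname{supp}\varphi)$ lies in a fixed compact subset of $\Omega$ for large $T$. By (F3), a step $d_t$ has dual local norm at most $2\eta n$ at every point of the segment $[p_t,p_{t+1}]$. Hence $|d_t|=O(\eta)$ whenever this segment meets $\operatorname{supp}\varphi$. If it does not, every term in the Taylor expansion of $\varphi$ along it vanishes. In both cases the second-order remainder is $O(\eta^3)$, and (8) gives
$$\mathbb E_t\varphi(p_{t+1})-\varphi(p_t)=\gamma\big[q_T\cdot\nabla\varphi(p_t)+\operatorname{tr}(A_t\nabla^2\varphi(p_t))\big]+O(\eta^3).$$

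On compact sets $r=\ell_T/\beta\to0$. By (8), we may replace $A_t$ with $\nabla^2R^T(z_t)$ at a cost of $o(\gamma)$. Sum over $t$, divide by $\gamma T\to\infty$, and pass to the limit:
$$\int_\Omega\Big[q\cdot\nabla\varphi(\nabla R^\infty)+\operatorname{tr}\big(H_\infty\nabla^2\varphi(\nabla R^\infty)\big)\Big]\,dm=0.\tag{13}$$

**Step 4: identifying the measure.** Let $\pi$ be the probability measure on $\Omega$ with density proportional to $e^{-\ell}$. By (12), it exists and has finite moments.

Apply the regularity theorem to the image of $m$ under $\nabla R^\infty$. The Jacobian $\det H_\infty$ is locally Lipschitz, so $m=\rho\,\pi$ for a continuous $\rho\ge0$ in $W^{1,2}_{\rm loc}(\Omega)$.

For $\psi=\varphi\circ\nabla R^\infty$, the integrand in (13) equals $e^\ell\operatorname{div}(e^{-\ell}H_\infty^{-1}\nabla\psi)$. Integration by parts gives
$$\int\nabla\rho^{\mathsf T}H_\infty^{-1}\nabla\psi\,d\pi=0.$$
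By density, this holds for all compactly supported $\psi\in W^{1,2}(\Omega)$.

We finish with the classical logarithmic cutoff argument. Take $\psi=\chi^2/(1+\rho)$, where $\chi$ is Lipschitz with compact support. Cauchy–Schwarz yields
$$\int\chi^2\big(\|\nabla\log(1+\rho)\|_z^*\big)^2\,d\pi\le4\int\big(\|\nabla\chi\|_z^*\big)^2\,d\pi.\tag{14}$$

Let $F=R^\infty+\ell-\ell(0)$, so that $F(0)=0$ and $\nabla F(0)=0$. Passing to the limit in (F2) gives $F(z)\ge\omega(|z|)$. The Dikin ellipsoids of $R^\infty$ lie in $\overline\Omega$. So for $z\in\partial\Omega$, the second derivative of $s\mapsto F(sz)$ is at least $(1-s)^{-2}$, and $F(sz)\ge\omega_*(s)$. Thus the sublevel sets of $F$ are compact in $\Omega$.

By the barrier inequality and Lemma 4.1(c), $\|\nabla F\|_z^*\le\sqrt\vartheta+\ell(z)$, which is square integrable under $\pi$. With $\chi=\min\{1,(2-F/N)_+\}$, the right side of (14) is $O(N^{-2})$. Letting $N\to\infty$ shows that $\rho$ is constant. Hence $m=\pi$.

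**Step 5: conclusion.** Since $\ell_T\ge0$ on $K^T$, weak convergence gives
$$\lim\langle\beta r\rangle=\lim\int\ell_T\,dm_T\ge\int\ell\,d\pi.$$
By (12) and dominated convergence, $\int\ell\,d\pi=\lim\int\beta r\,d\pi_\beta$. This is at least $(n+1)/2$ by (11), a contradiction. ∎

### 7.4 Proof of Theorem 3.1

Take any sequence of horizons $T\to\infty$, with $\vartheta$-self-concordant barriers and learning rates $\eta\le1/(4n)$. Put
$$L=\log T,\qquad\eta_*=\frac2n\sqrt{\Delta_T/T}.$$
By Lemma 4.1(e), $L/2-1\le\Delta_T\le\vartheta L/2$. The target $\frac n2\sqrt{T\Delta_T}$ is therefore $O(\sqrt{TL})$. Every subsequence has a further subsequence in one of the following four cases.

1. **$\eta\le1/(L\sqrt T)$.** Lemma 7.2 gives regret at least $cL\sqrt T$, which exceeds the target for large $T$.

2. **$1/(L\sqrt T)<\eta\le\eta_*$.** Let $\delta=L^7/\sqrt T$ and $S=\lceil T/L^5\rceil$, and let $w$ maximize $R$ on $K_\delta$. By Lemma 4.1(d), $|\nabla R(w)|/(\eta S)\le C/L$, so this vector is admissible for large $T$. By Lemma 4.1(e), $\Delta_T-7\vartheta\log L\le P\le\Delta_T$. Lemma 7.1 applies with $\alpha=O(L^{-2})$. The regret is at least $(1-o(1))\Delta_T/\eta_*=(\frac12-o(1))n\sqrt{T\Delta_T}$.

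3. **$\eta>\eta_*$ and $\eta\to0$.** Here $\eta^2T\to\infty$. Lemma 7.5 gives regret at least $(1-o(1))n^2\eta_*T/4=(\frac12-o(1))n\sqrt{T\Delta_T}$.

4. **$\eta$ is bounded away from zero.** Corollary 7.4 gives regret linear in $T$.

Since the sequence was arbitrary, the lower bound is uniform in $R$ and $\eta$. ∎

## A Proofs

*Proof of Lemma 4.1.* (a) Since $\omega(s)\ge(s-1)/2$, (F2) and (F3) bound both $\|w-x\|_x$ and $\|\nabla R(x)-\nabla R(w)\|_w^*$ by $2\Phi+1$. If $\|k\|_w=\frac12$, then
$$D_R(w+k,x)=\Phi+D_R(w+k,w)+(\nabla R(w)-\nabla R(x))\cdot k\le2\Phi+1.$$
Hence $\|w+k-x\|_x\le4\Phi+3$, and $\|k\|_x\le6\Phi+4\le12(1+\Phi)\|k\|_w$.

(b) On the segment from $\nabla R(x)$ to $\nabla R(w)$, (F3) gives $\nabla^2G\preceq\frac{16}9H(x)^{-1}$. Integrating along it yields $\|w-x\|_x\le\frac49$.

(c) By (F1), $r$ is nonnegative on the unit Dikin ellipsoid at $x$.

(d) By (F5), $K$ lies in the Dikin ellipsoid of radius $3\vartheta$ at $x_1$. The unit ellipsoid therefore contains the ball of radius $r_0/(3\vartheta)$ about $x_1$. By convexity, every point of $K_\delta$ is the center of a ball of radius $\delta r_0/(3\vartheta)$ in $K$. Apply (F4).

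(e) For $y\in\partial K$, the function $s\mapsto R(x_1+s(y-x_1))$ has derivative zero at $s=0$. By (F1), its second derivative is at least $(1-s)^{-2}$. So $\Delta(\delta)\ge\omega_*(1-\delta)\ge\log(1/\delta)-1$.

For the upper bounds, let $y\in K$ and apply (F4) at $x=x_1+(1-\delta)(y-x_1)$ with $\tau=1-\delta'/\delta$. This gives $\Delta(\delta')\le\Delta(\delta)+\vartheta\log(\delta/\delta')$. The remaining bound follows from $\Delta(1)=0$. ∎

*Proof of Proposition 3.3.* Here all constants are absolute. Let $\delta=T^{-1/8}$ and $S=\lceil T^{3/4}\rceil$, and let $w$ maximize $R$ on $K_\delta$. The body lies between the centered balls of radii $1/\sqrt2$ and $\sqrt2$. In the notation of Lemma 7.1, Lemma 4.1(d),(e) gives
$$|v|=O(n\vartheta^2T^{-1/8}),\qquad\alpha=O(\vartheta^3T^{-1/4}\log^3T).$$
Take $T\ge(2n\vartheta)^C$ with $C$ large. Then $\eta\le1/(4n)$, the vector $v$ is admissible, $\alpha\le\frac12$, $P\ge8$ and $n^2\le T^{1/16}$. By Lemma 6.1,
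$$P-2\ge\frac{P+4}2\ge c\,\varepsilon^4n\log T.$$
Lemma 7.1 now gives regret at least $c\,\varepsilon^4n\log T/(2\eta)$, which is the stated bound. ∎
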